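\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
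\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\fat}{fat}

\title{Vertex Insertion Yields Triangulations of\\ Constant Normalized Fatness in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Choudhary, Kachanovich, and Wintraecken \cite{ckw2020} showed that the
simplices of a Coxeter triangulation of $\R^d$ have quality of order
$1/\sqrt d$ relative to the regular simplex, and conjectured that no
triangulation of Euclidean space does better. We disprove this for fatness,
the volume-based quality measure, and determine the correct order: it is
constant. For all large $d$ there is a periodic triangulation of $\R^d$ with
edges of length at most $1$ in which \emph{every} $d$-simplex $\sigma$
satisfies
\[
\left(\frac{\vol\sigma}{\vol\Delta_d}\right)^{1/d}
\geq \frac1{\sqrt e}-O\!\left(\frac{\log^3d}{d^{1/4}}\right),
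\]
where $\Delta_d$ is the regular simplex with unit edges. The left side cannot
exceed $1$, and $1/\sqrt e\approx0.6065$. The proof inserts vertices just
outside the lifted Delaunay polyhedron of a random point set, so that its
nearly flat simplices cease to be faces. It then identifies all the new cells
and bounds each of their volumes.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Error bounds in piecewise linear approximation and in manifold meshing depend
on the shape of the worst simplex of a triangulation. A classical measure of
shape is the ratio $\vol\sigma/(\diam\sigma)^d$, called \emph{fullness} by
Whitney \cite{whitney1957} and \emph{fatness} by Cheeger, M\"uller, and
Schrader \cite{cms1984}. Regular simplices maximize it, but they do not
triangulate $\R^d$ for $d\geq3$. One may therefore ask how close a whole
triangulation can come.

Choudhary, Kachanovich, and Wintraecken \cite{ckw2020} computed four quality
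measures for all Coxeter triangulations: fatness (taken to the power $1/d$),
thickness, aspect ratio, and radius ratio. Each is smaller than its value on
the regular simplex by a factor of order $\sqrt d$, and they conjectured that
this loss is unavoidable in Euclidean space. We know of no earlier
construction whose worst simplex beats this order. Recent subdivision schemes
with fatness guarantees build on the Coxeter--Freudenthal--Kuhn pattern
\cite{bdgw2026,ptw2026}. The general methods for removing flat simplices from
Delaunay triangulations use weights \cite{cheng2000}, refinement
\cite{chew1997,li2003}, or perturbation \cite{bdg2014}, and their guarantees
in high dimension are much weaker.

For fatness, no loss that grows with the dimension is necessary. Our argument
has three parts.
\begin{enumerate}[(i)]
  \item We insert one weighted vertex for every large set of sample points
  that nearly lies on an empty sphere, and we show that each resulting cell is
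  described by a chain of such sets.
  \item For a random sample, we bound the volumes of all these cells
  simultaneously.
  \item We bisect the long edges at negligible cost. This gives periodic
  triangulations of normalized fatness at least $e^{-1/2}-o(1)$.
\end{enumerate}

The starting point is Zhao's example of a vertex insertion that increases
pyramidal width \cite{zhao2026}. That width is a minimum over faces
\cite{pr2019}. In the example, the minimizing edge almost touches the convex
hull of the other vertices. The inserted vertex buries this edge, and a check
of the complete new face lattice shows that nothing equally bad has appeared.
The fatness of a Delaunay triangulation is also a minimum over faces, namely
the facets of its lift to $\R^{d+1}$. We bury all lifted faces of small
codimension at once, and then carry out the corresponding check.

\Cref{sec:background} fixes notation and states the conjecture.
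\Cref{sec:counterexample} gives the construction and determines its cells.
\Cref{sec:certification} proves that a suitable sample exists, and
\cref{sec:evaluation} computes the fatness. Two auxiliary estimates are proved
in the appendix.

\section{Fatness and weighted Delaunay subdivisions}
\label{sec:background}

Norms are Euclidean, logarithms are natural, $B(z,r)$ is a closed ball, and
$\kappa_d$ is the volume of the unit ball in $\R^d$. For points
$q_1,\ldots,q_r\in\R^d$, put
\begin{equation}
V(q_1,\ldots,q_r):=\prod_{i=2}^r\dist\bigl(q_i,\aff\{q_1,\ldots,q_{i-1}\}\bigr)
=(r-1)!\,\vol_{r-1}\conv\{q_1,\ldots,q_r\}.
\label{eq:V}
\end{equation}
For a simplex $\sigma$, write $V(\sigma)$ for the value on its vertices. The
regular simplex with unit edges has $V(\Delta_d)=2^{-d/2}\sqrt{d+1}$. The
\emph{normalized fatness} of a $d$-simplex is
\[
\fat(\sigma):=\frac1{\diam\sigma}
\left(\frac{\vol\sigma}{\vol\Delta_d}\right)^{1/d}.
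\]
Since regular simplices have the largest volume for their diameter,
$\fat(\sigma)\leq1$.

A \emph{triangulation} of $\R^d$ is a locally finite geometric simplicial
complex with union $\R^d$. It is \emph{periodic} if it is invariant under a
lattice of rank $d$. Define
\[
f_d:=\sup_{\T\text{ periodic}}\ \min_{\sigma\in\T,\ \dim\sigma=d}\fat(\sigma).
\]
The Coxeter triangulation $\widetilde A_d$ gives
$f_d\geq(1-o(1))\sqrt{8/d}$. The conjecture of \cite{ckw2020}, for fatness and
restricted to periodic triangulations, asserts that
\begin{equation}
f_d=O(1/\sqrt d).
\label{eq:conjecture}
\end{equation}

We use the standard lifting description of power diagrams
\cite{aurenhammer1987}. A \emph{site} is a point $p\in\R^d$ together with a
function $\varphi(y)=\norm{y-p}^2+w$, where $w\in\R$. Take a nonempty family
of sites that is invariant under a lattice of rank $d$ and has finitely many
orbits. A site is \emph{active} at $y$ if its function attains the minimum of
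the family at $y$. The polytopes
\begin{equation}
C(y):=\conv\{p:\text{$p$ is the point of a site active at $y$}\},
\qquad y\in\R^d,
\label{eq:cells}
\end{equation}
form a periodic, locally finite, face-to-face subdivision of $\R^d$, the
\emph{weighted Delaunay subdivision}. They are the projections of the lower
faces of the convex hull of the lifted points $(p,\norm p^2+w)$. Adding a site
that lies below this hull is a vertex insertion in $\R^{d+1}$.

\section{The counterexample and its combinatorics}
\label{sec:counterexample}

\begin{theorem}[Triangulations of constant normalized fatness]
\label{thm:main}
There is an absolute constant $C$ such that, for all sufficiently large $d$,
some periodic triangulation of $\R^d$ has all edges of length at most $1$ and
satisfies
\[
\left(\frac{\vol\sigma}{\vol\Delta_d}\right)^{1/d}
\geq e^{-1/2}-C\,d^{-1/4}\log^3d
\]
for every $d$-simplex $\sigma$. In particular,
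\[
\liminf_{d\to\infty}f_d\geq e^{-1/2},\qquad
0<\inf_d f_d\leq\sup_df_d\leq1,
\]
and \cref{eq:conjecture} is false.
\end{theorem}

From now on $d$ is sufficiently large, $\ell:=\log d$, and $\Lambda:=8\Z^d$.
Implied constants are absolute. \Cref{tab:parameters} lists the parameters.
They satisfy
\begin{equation}
j\leq k,\quad 3k+1\leq\frac d2,\quad \theta\leq\delta\leq\frac1{d^2},\quad
\eps=o(1),\quad \log\frac1\theta=O(k),\quad jk\ell=O(\eps d).
\label{eq:parameters}
\end{equation}

\begin{table}[htbp]
  \centering
  \caption{Parameters of the construction.}
  \label{tab:parameters}
  \begin{tabular}{@{}cll@{}}
    \toprule
    Symbol & Value & Role \\
    \midrule
    $k$ & $\lceil d^{1/2}\ell\rceil$ & excess of points near an empty sphere \\
    $j$ & $2\lceil d^{1/4}\ell\rceil$ & faces of codimension less than $j$ are buried \\
    $m$ & $d+1-j$ & bound on the sample points in a cell \\
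    $\eps$ & $d^{-1/4}\ell^3$ & final error \\
    $\delta$ & $2^{-k}$ & tolerance for being near a sphere \\
    $\eta_r$ & $8^{r-d-k}\delta/(4d)$ & insertion depth for a set of size $r$ \\
    $\theta$ & $\eta_m$ & size of the offsets \\
    $M$ & $d^{6k}$ & hyperplanes that one new vertex must avoid \\
    \bottomrule
  \end{tabular}
\end{table}

The new vertices will be barycenters moved by small offsets. The offsets come
from a finite set, which we fix before choosing the sample. The following
lemma is proved in \cref{app:offsets}.

\begin{lemma}[A finite set of offsets]
\label{lem:offsets}
There is a set $\Xi\subset B(0,1)$ with $|\Xi|\leq M^4$ such that, for any
family of at most $M$ affine hyperplanes, some $\xi\in\Xi$ has distance at
least $M^{-3}$ from each of them.
\end{lemma}

Let $X\subset\R^d$ be nonempty, locally finite, and $\Lambda$-periodic. For
$y\in\R^d$ and $v\in X$, define
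\[
\psi(y):=\dist(y,X)^2,\qquad
s_v(y):=\norm{y-v}^2-\psi(y)\geq0,\qquad
N(y):=\{v\in X:s_v(y)\leq\delta\}.
\]
A \emph{cluster} is a set $S$ with $|S|>m$ that is contained in some $N(y)$.
Its barycenter is denoted by $b_S$. A \emph{flag} is a chain
\[
A\subsetneq S_1\subsetneq\cdots\subsetneq S_t,
\qquad t\geq0,\qquad m-k\leq|A|\leq m,
\]
of subsets of some $N(y)$ in which every $S_i$ is a cluster. The
\emph{length} of the flag is $|A|+t$.

\begin{lemma}[A good sample]
\label{lem:sample}
The set $X$ can be chosen with the following properties.
\begin{enumerate}[label=\textup{(X\arabic*)}]
  \item $\psi(y)\leq1$ for every $y$.
  \item $|N(y)|\leq d+k$ for every $y$.
  \item For every flag of length $m$ and all $\xi_1,\ldots,\xi_t\in\Xi$,
  \[
  V\bigl(A,\ b_{S_1}+\theta\xi_1,\ \ldots,\ b_{S_t}+\theta\xi_t\bigr)
  \geq e^{-d/2-2\eps d}.
  \]
  \item For every $y$, fewer than $2k$ points of $N(y)$ have squared distance
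  greater than $2+\eps$ from another point of $N(y)$.
\end{enumerate}
\end{lemma}

The proof is in \cref{sec:certification}. Fix such an $X$. By (X1),
$N(y)\subset B(y,1+\delta)$, so there are finitely many $\Lambda$-orbits of
clusters. We now assign a site to every cluster. In each of the next two steps
we treat clusters in order of increasing size, make the choice for one member
of each orbit, and extend it by translation.

\paragraph{Positions.}
A flag is \emph{below} a cluster $S$ if its largest set is a proper subset of
$S$. For such a flag, (X2) gives $|S\setminus A|\leq d+k-(m-k)\leq3k$. The
flag is determined by the set $S\setminus A$ and, for each of its elements,
the first index $i$, if any, for which it belongs to $S_i$. Hence the number
of flags below $S$ is at most
\[
(2d)^{3k}(3k+1)^{3k}\leq d^{6k}=M.
\]

Suppose that a point $p_T$ has been chosen for every cluster $T$ smaller than
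$S$. The \emph{points} of a flag are the elements of $A$ followed by
$p_{S_1},\ldots,p_{S_t}$. For each flag below $S$ of length at most $d$,
select a hyperplane containing its points. By Lemma~\ref{lem:offsets}, we can
choose
\begin{equation}
p_S\in b_S+\theta\,\Xi
\quad\text{at distance at least $\theta M^{-3}$ from all these hyperplanes.}
\label{eq:position}
\end{equation}

Now consider any flag of length $d+1=m+j$. Removing its last $j$ clusters
leaves a flag of length $m$, to which (X3) applies. By \cref{eq:position},
each of the last $j$ points contributes a factor of at least $\theta M^{-3}$
to \cref{eq:V}. Thus
\begin{equation}
V(A,p_{S_1},\ldots,p_{S_t})\geq e^{-d/2-2\eps d}\,(\theta M^{-3})^j
\qquad\text{for every flag of length $d+1$.}
\label{eq:flag-volume}
\end{equation}
In particular, the points of such a flag are affinely independent.

\paragraph{Weights.}
Give $v\in X$ the function $\varphi_v(y):=\norm{y-v}^2$, and give a cluster
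$S$ the function
\begin{equation}
\varphi_S(y):=\norm{y-p_S}^2+\frac1{|S|}\sum_{v\in S}\norm{v-b_S}^2
-\eta_{|S|}+\omega_S,\qquad \omega_S\in[0,\theta].
\label{eq:weight}
\end{equation}
The number $\omega_S$ only breaks ties. For each flag of length $d+1$ below
$S$, affine independence implies that its $d+1$ functions agree at exactly one
point. We choose $\omega_S$ so that $\varphi_S$ differs from their common
value at that point. This excludes finitely many values of $\omega_S$.

Let $\T_0$ be the weighted Delaunay subdivision of all these sites.

\begin{proposition}[The cells after insertion]
\label{prop:cells}
Every $d$-dimensional cell $C(y)$ of $\T_0$ is the simplex spanned by the
points of a flag of length $d+1$ whose sets lie in $N(y)$. The flag has at
most $2k$ clusters. In particular, $\T_0$ is a periodic triangulation.
\end{proposition}

\begin{proof}
Fix $y$, and let $\bar s_S$ be the average of $s_v(y)$ over $v\in S$. The
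average of $\norm{y-v}^2$ over $S$ equals
$\norm{y-b_S}^2+|S|^{-1}\sum_{v\in S}\norm{v-b_S}^2$. Therefore
\begin{equation}
\varphi_S(y)-\psi(y)=\bar s_S-\eta_{|S|}+e_S,
\qquad e_S:=\norm{y-p_S}^2-\norm{y-b_S}^2+\omega_S.
\label{eq:slack}
\end{equation}
If $\norm{y-b_S}\leq2$, then, since $\eta_{|S|}\geq\eta_{m+1}=8\theta$,
\begin{equation}
|e_S|\leq\theta(4+\theta)+\theta\leq6\theta<\eta_{|S|}.
\label{eq:error}
\end{equation}
This applies to every cluster contained in $N(y)$. It also applies to every
cluster active at $y$, because then $\varphi_S(y)\leq\psi(y)\leq1$ and hence
$\norm{y-p_S}^2\leq1+\eta_{|S|}$.

Let $S$ be an active cluster, and put $\eta:=\eta_{|S|}$. From
\cref{eq:slack,eq:error} we obtain
\begin{equation}
\bar s_S\leq2\eta
\qquad\text{and}\qquad
\varphi_S(y)-\psi(y)>-2\eta.
\label{eq:active}
\end{equation}
Every $v\in S$ then has $s_v(y)\leq2|S|\eta\leq4d\,\eta_{d+k}=\delta$, so
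$S\subseteq N(y)$.

Let $S'$ be either an active cluster with $|S'|\leq|S|$, or a singleton
consisting of an active point of $X$. In both cases $S'\subseteq N(y)$ and
$\bar s_{S'}\leq2\eta$; in the second case $\bar s_{S'}=0$. We claim that
$S'\subseteq S$. Otherwise $T:=S\cup S'\subseteq N(y)$ is a cluster with
$|T|>|S|$, and
\[
\bar s_T\leq\frac{2\eta|S|+2\eta|S'|}{|T|}\leq4\eta,
\qquad \eta_{|T|}\geq8\eta.
\]
It follows that
\[
\varphi_T(y)-\psi(y)\leq4\eta-8\eta+6\theta<-3\eta<\varphi_S(y)-\psi(y),
\]
which contradicts the activity of $S$. Thus the active clusters form a chain
$S_1\subsetneq\cdots\subsetneq S_t$, and each of them contains the set $A$ of
active points of $X$.

Next, $|A|\leq m$. Otherwise $A$ would be a cluster with $\bar s_A=0$, and
\cref{eq:slack,eq:error} would give $\varphi_A(y)<\psi(y)$, so no point of $X$
could be active. Also, the sizes of the $S_i$ are distinct integers in
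$[m+1,d+k]$, so $t\leq k+j-1\leq2k$.

Suppose now that $C(y)$ has dimension $d$. Then $|A|+t\geq d+1$, so
$|A|\geq m-k$, and the active sites form a flag. If its length exceeded $d+1$,
its initial flag of length $d+1$ would lie below the next cluster $S$ of the
chain. The functions of that initial flag and $\varphi_S$ would all agree at
$y$, contrary to the choice of $\omega_S$. The length is therefore $d+1$.
\end{proof}

\section{Certification of the sample}
\label{sec:certification}

We prove Lemma~\ref{lem:sample} by a union bound. The reason for stopping at
length $m$ in (X3) is the next estimate, proved in \cref{app:gaussian}. It
supplies a negative moment of order $j$ as long as the codimension exceeds
$j$. The last $j$ vertices of a cell have no such moment, and they were
handled by \cref{eq:position} instead.

\begin{lemma}[Negative moments of a distance]
\label{lem:gaussian}
Let $g$ be a Gaussian vector in $\R^d$ with arbitrary mean and covariance
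$s^2I$, where $s>0$. If $H$ is an affine subspace of codimension $\nu>j$, then
\[
\E\,\dist(g,H)^{-j}\leq s^{-j}(\nu-j)^{-j/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Choose $n:=\lceil d^2\,8^d/\kappa_d\rceil$ independent uniform points in
$[0,8)^d$, and let $X$ consist of all their $\Lambda$-translates. The density
$\lambda:=n/8^d$ satisfies $d^2\leq\lambda\kappa_d\leq2d^2$. A measurable set
$U$ of diameter less than $8$ contains at most one translate of each chosen
point. Hence, for measurable $E\subseteq U^r$,
\begin{equation}
\Prob(\text{some $r$-tuple of distinct points of $X$ lies in $E$})
\leq\lambda^r\vol_{rd}(E).
\label{eq:first-moment}
\end{equation}
By periodicity it suffices to treat $y\in[0,8]^d$. Every such $y$ is within
$1/(2d)$ of a point of the grid $Z:=d^{-2}\Z^d\cap[0,8]^d$, and
$|Z|=e^{O(d\ell)}$. For each of the four properties, we show that the
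probability that it fails while the preceding ones hold is $o(1)$.

\medskip\noindent\emph{Property (X1).}
For $z\in Z$, the ball $B(z,1-1/d)$ has volume at least $\kappa_d/4$. It
misses $X$ with probability at most $e^{-\lambda\kappa_d/4}\leq e^{-d^2/4}$.
With probability $1-o(1)$ all these balls meet $X$, and then (X1) holds.

\medskip\noindent\emph{Property (X2).}
Here we use the finer grid $(\delta/d)\Z^d\cap[0,8]^d$, which has at most
$(9d/\delta)^d$ points. Given $y$, take a point $z$ of this grid with
$\norm{y-z}\leq\delta/3$. For $v\in N(y)$, the numbers $\norm{v-z}^2$ and
$\norm{v-y}^2$ differ by at most $\delta$. Thus $N(y)$ lies in the shell
\[
\{x:(i-1)\delta\leq\norm{x-z}^2\leq(i+3)\delta\},
\qquad i:=\lfloor\psi(y)/\delta\rfloor\in\{0,\ldots,1/\delta\}.
\]
The shell has volume at most
$4\delta\cdot\frac d2(1+3\delta)^{d/2}\kappa_d\leq3d\delta\kappa_d$. By
\cref{eq:first-moment}, the probability that one of these shells contains
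$d+k+1$ points of $X$ is at most
\[
\left(\frac{9d}\delta\right)^d\cdot\frac2\delta\cdot(6d^3\delta)^{d+k+1}
=e^{O(d\ell)}\delta^k\leq e^{O(d\ell)}\,2^{-d\ell^2}=o(1).
\]

\medskip\noindent\emph{A Gaussian comparison.}
Under (X1) and (X2), the set $N(y)$ has at most $2d$ points and lies in
$B_z:=B(z,1+1/d)$ for some $z\in Z$. On $B_z$, the Gaussian density with mean
$z$ and covariance $I/d$ is at least $e^{-2}(d/(2\pi e))^{d/2}$. By Stirling's
formula,
\[
\lambda\leq\frac{2d^2}{\kappa_d}
=O(d^{5/2})\left(\frac d{2\pi e}\right)^{d/2}.
\]
So $\lambda$ is at most $d^3$ times this density on $B_z$. Let
$g_1,g_2,\ldots$ be independent Gaussian vectors with mean $z$ and covariance
$I/d$. For $r\leq2d$ and $E\subseteq B_z^r$, the right side of
\cref{eq:first-moment} is at most
\begin{equation}
d^{6d}\,\Prob\bigl((g_1,\ldots,g_r)\in E\bigr).
\label{eq:comparison}
\end{equation}

\medskip\noindent\emph{Property (X3).}
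Given a flag of length $m$, order its largest set so that
$A,S_1,\ldots,S_t$ are initial segments, of lengths
$a=r_0<r_1<\cdots<r_t\leq2d$. Here $t=m-a\leq k$. The number of choices for
$z$, these lengths, and the offsets $\xi_1,\ldots,\xi_t$ is at most
\begin{equation}
|Z|\cdot2^{2d}\cdot M^{4k}=e^{O(d\ell^3)}.
\label{eq:choices}
\end{equation}
Fix one choice, and define
\[
q_i:=g_i\quad(1\leq i\leq a),\qquad
q_{a+h}:=\frac{g_1+\cdots+g_{r_h}}{r_h}+\theta\xi_h\quad(1\leq h\leq t).
\]
Let $2\leq i\leq m$, and condition on the Gaussian vectors that occur in
$q_1,\ldots,q_{i-1}$. At least one further vector occurs in $q_i$. Hence $q_i$
is conditionally Gaussian with covariance $\tau_i^2I/d$, where $\tau_i=1$ for
$i\leq a$ and
\[
\tau_{a+h}=\frac{\sqrt{r_h-r_{h-1}}}{r_h}\geq\frac1{2d}.
\]
Almost surely, $\aff\{q_1,\ldots,q_{i-1}\}$ has codimension $\nu=d+2-i$. As
$i$ runs from $2$ to $m$, the number $\nu-j$ runs from $d-j$ down to $1$.
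Applying Lemma~\ref{lem:gaussian} successively for $i=m,m-1,\ldots,2$ gives
\[
\E\,V(q_1,\ldots,q_m)^{-j}
\leq(2d)^{kj}\left(\frac{d^{\,d-j}}{(d-j)!}\right)^{j/2}
\leq\bigl((2d)^ke^{d/2}\bigr)^j
\leq e^{(d/2+\eps d)j}.
\]
By Markov's inequality,
\[
\Prob\bigl(V(q_1,\ldots,q_m)<e^{-d/2-2\eps d}\bigr)
\leq e^{-\eps dj}\leq e^{-2d\ell^4}.
\]
This remains $o(1)$ after multiplication by the factors in
\cref{eq:comparison,eq:choices}.

\medskip\noindent\emph{Property (X4).}
Join two points of $N(y)$ when their squared distance exceeds $2+\eps$.
Suppose that this graph has at least $2k$ nonisolated vertices. List them as
$x_1,\ldots,x_r$ so that every vertex, except the first one of each component,
has an earlier neighbor. Each of these components has at least two vertices.
Hence there are $k$ indices $i$ for which $x_i$ has a neighbor $x_{\pi(i)}$
with $\pi(i)<i$. As both points lie in $B_z$,
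\[
\langle x_i-z,\,x_{\pi(i)}-z\rangle
<\left(1+\frac1d\right)^2-\frac{2+\eps}2<-\frac\eps3.
\]
There are $e^{O(d\ell)}$ choices for $z$, $r$, and the $k$ pairs
$(i,\pi(i))$. Fix one. Given $g_1,\ldots,g_{i-1}\in B_z$, the inner product
$\langle g_i-z,g_{\pi(i)}-z\rangle$ is centered normal with variance at most
$2/d$. It is less than $-\eps/3$ with probability at most $e^{-\eps^2d/36}$.
The probability that $g_1,\ldots,g_r$ lie in $B_z$ and satisfy all $k$
inequalities is therefore at most
$e^{-k\eps^2d/36}\leq e^{-d\ell^7/36}$. By \cref{eq:comparison}, the total
failure probability is $o(1)$.

All four properties thus hold together with positive probability.
\end{proof}

\section{Evaluation of the triangulation}
\label{sec:evaluation}

Proposition~\ref{prop:cells} and \cref{eq:flag-volume,eq:parameters} show that
every $d$-simplex $\sigma=C(y)$ of $\T_0$ satisfies
\begin{equation}
V(\sigma)\geq e^{-d/2-2\eps d-O(jk\ell)}=e^{-d/2-O(\eps d)}.
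\label{eq:T0-volume}
\end{equation}
Its vertices are within $\theta$ of $\conv N(y)$, so
\begin{equation}
\sigma\subset B(y,R),\qquad R:=1+2\delta.
\label{eq:T0-ball}
\end{equation}
Using $\diam\sigma\leq2R$, we already obtain
\begin{equation}
\fat(\sigma)\geq(2e)^{-1/2}-O(\eps),
\label{eq:T0-fatness}
\end{equation}
which contradicts \cref{eq:conjecture}. We gain a further factor of $\sqrt2$
by shortening edges. Put $L:=\sqrt{2+2\eps}$, and note that $L\geq\sqrt2R$ and
$L\geq\sqrt{2+\eps}+\theta$.

\begin{lemma}[Bisection of long edges]
\label{lem:bisection}
There is a periodic triangulation $\T_1$ refining $\T_0$ in which all edges
have length at most $L$, and every $d$-simplex has at least $2^{-12k}$ times
the volume of the $d$-simplex of $\T_0$ that contains it.
\end{lemma}

\begin{proof}
As long as some edge is longer than $L$, perform the stellar subdivision at
its midpoint and at all $\Lambda$-translates of that midpoint. Simplices have
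diameter at most $2R<8$, so none contains two translates of the edge. The
result is again a periodic triangulation. Each affected $d$-simplex is split
into two halves of equal volume, and each half arises by replacing one
endpoint of the edge with the midpoint.

Fix a $d$-simplex $\sigma=C(y)$ of $\T_0$, and follow any sequence of such
replacements starting from it. Label the vertices of $\sigma$, and let a
midpoint inherit the label of the vertex it replaces. We bound the number of
replacements.

Suppose that a vertex of $\sigma$ belongs to the set $A$ of its flag and is
not one of the fewer than $2k$ points in (X4). It is within $\sqrt{2+\eps}$ of
every point of $\conv N(y)$, and hence within $L$ of every point of $\sigma$.
Such a vertex is never replaced. The flag has at most $2k$ clusters, so at
most $4k$ labels can take part in replacements.

Now suppose that $u$ is replaced by $u'=(u+v)/2$, where $\norm{u-v}>L$. By
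\cref{eq:T0-ball},
\[
\norm{u-y}>L-R\geq(\sqrt2-1)R>R/\sqrt8
\]
and
\[
\norm{u'-y}^2=\frac{\norm{u-y}^2+\norm{v-y}^2}2-\frac{\norm{u-v}^2}4
\leq\frac{\norm{u-y}^2}2.
\]
After three replacements of one label, its vertex is within $R/\sqrt8$ of $y$,
so a fourth is impossible. The sequence therefore has at most $12k$
replacements, which gives the volume bound.

Each simplex of $\T_0$ is thus cut into at most $2^{12k}$ pieces. Since $\T_0$
has finitely many orbits of simplices, the process terminates.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Scale $\T_1$ by $1/L$. All edges now have length at most $1$. By
\cref{eq:T0-volume} and Lemma~\ref{lem:bisection}, every $d$-simplex $\sigma$
of the scaled triangulation satisfies
\[
\frac{\vol\sigma}{\vol\Delta_d}
\geq\frac{2^{-12k}\,e^{-d/2-O(\eps d)}\,(2+2\eps)^{-d/2}}{2^{-d/2}\sqrt{d+1}}
=e^{-d/2-O(\eps d)}.
\]
Taking $d$th roots gives the stated bound, and hence
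$f_d\geq e^{-1/2}-O(\eps)$. In the finitely many remaining dimensions, any
periodic triangulation shows that $f_d>0$.
\end{proof}

\section{Consequences, scope, and attribution}
\label{sec:discussion}

\paragraph{What the construction resolves.}
The best normalized fatness of a periodic triangulation of $\R^d$ is of order
$1$, which improves on the Coxeter triangulations by a factor of order
$\sqrt d$. \Cref{thm:main} measures every simplex against the longest edge of
the entire triangulation, so the gain does not come from mixing simplices of
very different sizes. By \cref{eq:T0-fatness}, the order is also attained by
weighted Delaunay triangulations.

\paragraph{Flat tori.}
Every flat $d$-torus $\R^d/G\Z^d$ has arbitrarily fine triangulations with the
fatness of \cref{thm:main}, up to an arbitrarily small loss. Indeed, let $G_h$
be the integer matrix obtained by rounding the entries of $G/(8h)$. The linear
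maps $G(8hG_h)^{-1}$ tend to the identity as $h\to0$, and they carry $h\T_1$
to $G\Z^d$-periodic triangulations.

\paragraph{What the construction does not resolve.}
The conjecture of \cite{ckw2020} is settled here for fatness only. We do not
decide its versions for thickness, aspect ratio, and radius ratio, or the
companion conjecture on Delaunay protection. A simplex can have constant
normalized fatness and still have a very short altitude, and our estimates
allow this. The theorem is asymptotic, and it offers no improvement in the
dimensions used in practical meshing.

\paragraph{Attribution.}
From \cite{zhao2026} we take the plan of raising a minimum over faces by
burying the worst faces and then certifying all the new ones; no result of
that paper is used. Inserting a point that avoids finitely many forbidden
regions is the idea behind the refinement methods of Chew \cite{chew1997} and
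Li \cite{li2003}, and weights were used against slivers by Cheng et al.\
\cite{cheng2000}. Weighted barycenters as in \cref{eq:weight} come from the
theory of higher-order Voronoi diagrams \cite{aurenhammer1990}. Depths that
increase with the size of a face imitate the convex realization of barycentric
subdivisions \cite{es1974}. Volumes of \emph{typical} Poisson--Delaunay
simplices in high dimension were studied by Gusakova and Th\"ale
\cite{gt2021}. To our knowledge, what is new is the use of these depths on all
nearly cospherical sets of more than $m$ points. Each inserted vertex then has
to avoid only $e^{o(d)}$ hyperplanes, which is what makes a bound for the
\emph{worst} simplex possible.

\section{Conclusion}
\label{sec:conclusion}

Euclidean space can be triangulated in every dimension by simplices whose
normalized fatness is bounded below by an absolute constant:
\[
e^{-1/2}\leq\liminf_{d\to\infty}f_d\leq\limsup_{d\to\infty}f_d\leq1.
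\]
Randomness controls all but $j=o(d)$ vertices of each simplex, and vertex
insertion controls the rest.

The constant $e^{-1/2}$ comes from the volume of a Gaussian random simplex. We
do not know whether it is optimal, or even whether $\limsup f_d<1$. It would
also be interesting to decide whether periodic triangulations can exceed the
order $1/\sqrt d$ in thickness.

\section{Disclosure}
\label{sec:disclosure}
The construction, the proofs, and the text were produced by an AI system. No
step relies on a computer calculation. The argument has not been independently
refereed.

\appendix
\section{The set of offsets}
\label{app:offsets}

\begin{proof}[Proof of Lemma~\ref{lem:offsets}]
Only hyperplanes $\{x:\langle a,x\rangle=\beta\}$ with $\norm a=1$ and
$|\beta|\leq2$ matter, since all others have distance more than $1$ from
$B(0,1)$. Take an $M^{-3}$-net of the unit sphere with at most $(3M^3)^d$
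points, and an $M^{-3}$-net of $[-2,2]$ with at most $5M^3$ points. Rounding
$(a,\beta)$ to these nets changes the distance from any point of $B(0,1)$ to
the hyperplane by at most $2M^{-3}$. It therefore suffices to achieve distance
$3M^{-3}$ for every $M$-tuple of rounded hyperplanes. Since $M\geq d$, the
number of such tuples is at most $(5M^3)^{(d+1)M}\leq2^{M^3}$.

The unit ball contains a double cone of volume $2\kappa_{d-1}/d$. Hence a
uniform point of $B(0,1)$ is within $3M^{-3}$ of a given hyperplane with
probability at most
\[
6M^{-3}\kappa_{d-1}/\kappa_d\leq3dM^{-3}.
\]
It is that close to some member of a given $M$-tuple with probability at most
$3d/M^2\leq1/2$. Let $\Xi$ consist of $M^4$ independent uniform points. The
probability that some tuple excludes all of them is at most
$2^{M^3}2^{-M^4}<1$.
\end{proof}

\section{The Gaussian moment bound}
\label{app:gaussian}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
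Projecting onto the normal space of $H$ shows that $\dist(g,H)$ has the law of
$s\norm{h+\mu}$, where $h$ is a standard Gaussian vector in $\R^\nu$ and $\mu$
is fixed. Anderson's inequality \cite{anderson1955} gives
$\Prob(\norm{h+\mu}\leq u)\leq\Prob(\norm h\leq u)$ for every $u\geq0$. So it
is enough to treat $\mu=0$. Since $j$ is even and $\nu>j$,
\[
\E\norm h^{-j}
=2^{-j/2}\,\frac{\Gamma((\nu-j)/2)}{\Gamma(\nu/2)}
=\frac1{(\nu-2)(\nu-4)\cdots(\nu-j)}
\leq(\nu-j)^{-j/2}.\qedhere
\]
\end{proof}

\end{document}
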